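# Polynomial Learnability of Probabilistic Grammars with Bounded Syntax and Unbounded Lexicon

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Call a probabilistic context free grammar "k-narrow" if it has at most k nonterminals and at most k symbols on the right side of any rule. Its vocabulary and its number of rules are unrestricted. We show that for every fixed k, the sentence distribution of such a grammar can be learned from random positive examples, in time polynomial in the vocabulary size, the expected sentence length and the inverse accuracy. No condition on ambiguity, rank or separation is needed. The result extends to mildly context sensitive grammars of bounded fan-out. The hypothesis is a next-word predictor, and can be a k-narrow grammar when each rule contains at most one word.

The degree of the polynomial depends on k, and we obtain no explicit bound on it. We show that a computable bound for statistical query learners would decide the equivalence of probabilistic context free grammars of finite expected length. We also show that if noisy parity is hard, the theorem fails when nonterminals are bounded only within each derivation.

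## 1 Introduction

Whether grammars can be acquired from example sentences has been a central question since the work of Gold [14]. Horning [16] showed that probabilistic context free grammars can be identified in the limit from random positive examples, but gave no polynomial time bound. Abe [1] asked which constraints on grammars make learning feasible. He called a grammar k-local if no derivation contains more than k kinds of rewriting, and proved that k-local context free and mildly context sensitive grammars are polynomially learnable.

Two features separate that theorem from the problem of language acquisition. First, its learner receives negative examples. Second, locality counts two rules as different even when they differ only in a word. If a recursion passes through an open word class, the degree of locality grows with the lexicon, and so does the exponent of the running time.

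In this paper we bound the syntax and leave the lexicon free. Abe's proof builds rules by inserting terminals into a bounded set of terminal free rules. We keep such a bounded set, and let each of its members be filled with words according to an arbitrary joint distribution. We call the resulting grammars k-narrow. Every grammar is k-narrow for some k, and new ways of filling its rules never increase k.

Under Abe's criterion, with labeled examples from an arbitrary distribution, this class is cryptographically hard. A branching program of width five is a five-state automaton over the vocabulary of pairs (step, bit), so the results of Barrington [3] and of Kearns and Valiant [20] apply. **We prove that when the examples are generated by the grammar itself, k-narrow grammars are polynomially learnable for every fixed k, from positive examples alone.**

Earlier guarantees for recursive probabilistic grammars rest on further assumptions. Mossel and Roch [22] require nonsingular matrices for hidden Markov models. Clark [6] requires an unambiguous grammar of a special form, with distinguishable nonterminals. Clark and Fijalkow [7] require anchor words, and prove consistency. Parley, Cagnetta and Wyart [23] study grammars of uniform depth. In general the rule probabilities are not even identifiable [17]. Fitting two-state automata to an arbitrary source is intractable in the alphabet size unless RP = NP [2], and the unrestricted finite state problem is as hard as noisy parity [19]. To our knowledge, no algorithm polynomial in the vocabulary was known for all grammars in Chomsky normal form with a fixed number of nonterminals.

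The closest results without such assumptions concern mixtures of a fixed number of product distributions [11], and the polynomial families of Belkin and Sinha [4]. From [4] we take the use of Hilbert's basis theorem together with real algebraic inequalities. Their general theorem needs a fixed number of parameters, whereas ours grows with the lexicon. To get past this we adapt the ultraproduct method of Erman, Sam and Snowden [10].

A further difficulty is that the part of the grammar which the data reveal may have large weights of both signs. Errors in such weights can grow exponentially with sentence length. We avoid this growth by making the hypothesis agree with a nearly probabilistic grammar that the learner never constructs.

## 2 Polynomial Learnability from Positive Examples

Let $V$ be a vocabulary of $N\ge2$ words. A *probabilistic grammar* $G$ gives each rule a nonnegative real weight, and the weights of the rules for any one nonterminal sum to at most 1. The weight of a derivation is the product of the weights of its rule applications. $P_G(w)$ is the total weight of the derivations of $w$. We call $G$ a *target* if $P_G$ is a probability distribution on $V^+$ with finite expected length.

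For a real function $F$ on strings, put
$$\|F\|_1=\sum_w|F(w)|,\qquad \|F\|_{\le L}=\sum_{|w|\le L}|F(w)|.$$

A *predictor* is a program which, given a prefix, computes in polynomial time the probabilities of each next word and of stopping. It stops by a stated length. It thus defines a distribution that can be both evaluated and sampled.

**Definition 2.1** *A class $\mathcal G$ is polynomially learnable from positive examples if there is a randomized algorithm with the following property. For any target $G\in\mathcal G$, it is given $V$, a bound on the number of rules, a bound $\ell$ on the expected sentence length, numbers $\epsilon,\delta\in(0,1)$, and independent sentences drawn from $P_G$. It runs in time polynomial in $N$, the two bounds, $1/\epsilon$ and $\log(1/\delta)$. With probability at least $1-\delta$ it outputs a predictor $Q$ with $\|Q-P_G\|_1\le\epsilon$.*

*If it outputs instead a grammar $G'\in\mathcal G$ with $\|P_{G'}-P_G\|_1\le\epsilon$, we say that $\mathcal G$ is properly learnable.*

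In the second case the total mass of $P_{G'}$ may fall short of 1, by at most $\epsilon$.

We use two published results besides Hilbert's basis theorem and Tarski's quantifier elimination [25]. The first reduces learning to producing a short list that contains one good hypothesis.

**Theorem 2.1 (Yatracos; see [9])** *Given predictors $Q_1,\dots,Q_M$ and examples from $P$, one can select an index $j$ such that, with probability at least $1-\delta$,*
$$\|Q_j-P\|_1\le3\min_i\|Q_i-P\|_1+\epsilon .$$
*The time is polynomial in $M$, $1/\epsilon$, $\log(1/\delta)$ and the cost of evaluating and sampling the predictors. The examples are used only to estimate the probabilities of the sets $\{w:Q_i(w)>Q_{i'}(w)\}$.*

**Theorem 2.2 (Hörmander [15])** *Let $F$ be a real polynomial with nonempty real zero set $Z$. There are positive constants $\kappa_1,\kappa_2,\kappa_3$ such that for all real vectors $c$,*
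$$\operatorname{dist}(c,Z)^{\kappa_1}\le\kappa_2(1+\|c\|)^{\kappa_3}|F(c)| .$$

## 3 K-Narrow Context Free Grammars

**Definition 3.1** *A context free grammar is k-narrow if it has at most $k$ nonterminals and every right side has at most $k$ symbols.*

The *template* of a rule is obtained by replacing each word with a blank $\square$. If a template $t$ has $d(t)$ blanks, the weights of its rules form a *table* $x_t:V^{d(t)}\to\mathbb R$. When $d(t)=0$ the table is a single number. We identify a grammar with its tuple $x=(x_t)$ of tables. The norms $\|x\|_1$ and $\|x\|_\infty$ are taken over all entries.

**Example 3.1** *The templates $S\to\square S\square$ and $S\to\square\square$ give 3-narrow grammars for nested dependencies, with an arbitrary joint distribution on each dependent pair. Their degree of locality is unbounded as $N$ grows.*

Conversely, a k-local grammar may have many nonterminals and long rules. Neither constraint implies the other.

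A template is *reduced* if it has at least one blank or at least two nonterminal occurrences. A grammar is reduced if all its templates are.

**Lemma 3.1 (Reduced Form)** *Every k-narrow target has the same distribution as a reduced k-narrow target with no greater maximum number of words per rule.*

**Proof:** Every nonterminal reached with positive probability terminates with probability 1. For each such $A$ that can yield a nonempty string, draw a derivation from $A$ conditioned on doing so. Delete the subtrees with empty yield. Then contract every wordless node that has a single remaining child. The resulting tree consists of reduced rules, each with a right side obtained by deleting nonterminals from an original one.

Give each reduced rule for $A$ the probability that it appears at the root. Condition on the contracted chain, the original rule that ends it, and the set of children of that rule which survive. The subtrees at these children are then independent derivations conditioned on nonempty yield. So the reduced tree is distributed as a derivation of the new grammar. At the start symbol the conditioning has no effect. □

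From now on $\mathcal T$ is a fixed set of reduced k-narrow templates over $k$ fixed nonterminals. Unless stated otherwise it contains all of them.

A derivation with $n$ words has fewer than $2n$ nodes. Indeed, at most $n$ nodes contain words, these include all leaves, and all other nodes branch. Hence for $w\in V^n$,
$$P_{x,n}(w)=\sum_{\tau}\ \prod_{u\in\tau}x_{t(u)}\big(w_{B(u)}\big) \tag{1}$$
is a finite sum. Here $\tau$ ranges over the derivation trees of templates with $n$ blanks, $t(u)$ is the template at node $u$, and $B(u)$ is the set of sentence positions occupied by its blanks. The string $w_B$ lists the words at the positions in $B$, from left to right.

Formula (1) makes sense for tables with values in any commutative ring. We write $P_x$ for the function that equals $P_{x,n}$ on strings of length $n$.

Our aim is a normal form in which every table is assembled from boundedly many pieces, each of which is either observable or without effect on $P_x$. This needs some algebra.

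Let $W$ be a nonempty set and $K$ a field. A *table of degree $d$* is a function $W^d\to K$. A *slice* of a table is obtained by fixing some of its arguments, possibly none or all. Given a partition of $[n]=\{1,\dots,n\}$ into nonempty blocks $B_i$, and tables $f_i$ of degrees $|B_i|$, their *product* is the table $w\mapsto\prod_i f_i(w_{B_i})$.

The formal counterpart of a product is a *monomial* of degree $n$: a partition of $[n]$ with each block labeled by a symbol whose degree is the size of the block. Symbols have positive degrees, and the only monomial of degree 0 is 1. A *form* is a finite linear combination of monomials of one degree. Substituting forms for the $x_t$ in (1) gives a form.

An *algebra* $\mathcal A$ is a family of vector spaces $\mathcal A_d$ of tables of degree $d$, with $\mathcal A_0=K$, closed under products and slices. Let $\mathcal A'_d$ be the span of the degree $d$ products of members of $\mathcal A$ that have at least two blocks.

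**Lemma 3.2** *Let $\mathcal B\subseteq\mathcal A$ be algebras. For $d\ge1$, let $H_d\subseteq\mathcal B_d$ be a basis modulo $\mathcal B'_d$, and let $I_d\subseteq\mathcal A_d$ be a basis modulo $\mathcal B_d+\mathcal A'_d$. Put $H=\bigcup H_d$ and $I=\bigcup I_d$. Then the degree $n$ monomials in $H$ span $\mathcal B_n$, and those in $H\cup I$ are a basis of $\mathcal A_n$.*

**Proof:** Both spanning statements follow by induction on the degree. We prove independence by induction on $n$, the case $n=0$ being clear.

Suppose a nonzero form $F$ of degree $n$ evaluates to the zero table. For a block $B$ and a label $f$, collect the monomials of $F$ that contain $B$ labeled by $f$, and delete that block. Call the resulting form $F_{B,f}$. If the labeled block occurs in $F$, then $F_{B,f}$ is a nonzero form of smaller degree. By induction, $F_{B,f}(a)\ne0$ for some assignment $a$ to the positions outside $B$.

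First suppose that a member of $I$ occurs in $F$. Among the occurring labeled blocks with $f\in I$, choose one with $|B|$ largest, and fix the other positions to such an $a$. There are three kinds of monomials.

1. Those in which $B$ is a block contribute $\sum_{f'}F_{B,f'}(a)f'$.
2. Those in which $B$ lies properly inside a block contribute multiples of slices of that block's label. By maximality the label is in $H$, so the contribution is in $\mathcal B_{|B|}$.
3. Those in which $B$ meets several blocks contribute members of $\mathcal A'_{|B|}$.

Thus $\sum_{f'\in I}F_{B,f'}(a)f'$ lies in $\mathcal B_{|B|}+\mathcal A'_{|B|}$ and has a nonzero coefficient. This contradicts the choice of $I$.

If only members of $H$ occur, choose $B$ largest among all occurring blocks. The second kind of monomial is then absent, and the third kind contributes to $\mathcal B'_{|B|}$. This contradicts the choice of $H$. □

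**Definition 3.2** *A scheme $\sigma$ consists of finitely many "visible" symbols $h_j$ and "hidden" symbols $g_j$ with positive degrees, together with an integer $n_j$ and a set $B_j\subseteq[n_j]$ of size $\deg h_j$ for each visible symbol. Its size is the maximum of the number of symbols, their degrees and the $n_j$.*

A *choice of contexts* $a$ assigns words to the positions $[n_j]\setminus B_j$, for each $j$. We write $P_x[a]$ for the resulting tuple of slices of the tables $P_{x,n_j}$.

A *coefficient vector* $c$ has an entry $c_{t,\mu}$ for each $t\in\mathcal T$ and each monomial $\mu$ of degree $d(t)$ in the symbols of $\sigma$. It defines the tuple of forms
$$\Phi_c=\Big(\sum_\mu c_{t,\mu}\,\mu\Big)_{t\in\mathcal T}.$$
Substituting tables $h,g$ for the symbols gives a tuple of tables $\Phi_c(h,g)$. The dimension of $c$ does not depend on $V$.

Let $Z_\sigma$ be the set of real $c$ such that, for every $n$, no hidden symbol occurs in the form $P_{\Phi_c,n}$. The coefficients of these forms are integer polynomials in $c$. So $Z_\sigma$ is an algebraic set containing 0, and by Hilbert's basis theorem finitely many of its equations suffice to define it. By definition, over any vocabulary,
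$$c\in Z_\sigma\ \Longrightarrow\ P_{\Phi_c(h,g)}=P_{\Phi_c(h,0)}\quad\text{for all real tables }h,g. \tag{2}$$

**Example 3.2** *Give $S\to AS$ and $S\to A'S$ weight $1/3$ each. Give $S\to\square$, $A\to\square$ and $A'\to\square$ the tables $h$, $3h+g$ and $3h-g$. Then $h$ is the table of probabilities of one-word sentences, and $g$ cancels from the probability of every sentence.*

**Lemma 3.3 (Observable Normal Form)** *There is an integer $C$, depending only on $\mathcal T$, with the following property. For every vocabulary, every probabilistic grammar $x$ on $\mathcal T$ and every $0<\eta\le1/2$, there are a scheme $\sigma$ of size at most $C$, contexts $a$, a vector $c\in Z_\sigma$ and real tables $g$ such that*
$$\|c\|_\infty,\ \|g\|_\infty\le\eta^{-C},\qquad \|x-\Phi_c(P_x[a],g)\|_\infty\le\eta .$$

**Proof:** Suppose not, and for each $m$ let $(V_m,x_m,\eta_m)$ be a counterexample for $C=m$. Fix a nonprincipal ultrafilter on the positive integers. "Almost all $m$" means all $m$ in some member of it.

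Call a real sequence $(r_m)$ *moderate* if for some $j$ we have $|r_m|\le\eta_m^{-j}$ for almost all $m$. Call it *negligible* if for each $j$ we have $|r_m|\le\eta_m^{j}$ for almost all $m$. Since $\eta_m\le1/2$, the moderate sequences form a ring containing the constants, and the negligible ones form a proper ideal. A moderate sequence that is not negligible has a moderate inverse on almost all $m$. So the quotient $K$ is a field. This is Robinson's construction of asymptotic numbers [21].

Let $W=\prod_mV_m$. A sequence of real tables $f_m$ on $V_m^d$, with $\|f_m\|_\infty$ moderate, defines a table $W^d\to K$ by coordinatewise evaluation. This table is zero exactly when $\|f_m\|_\infty$ is negligible, as one sees by evaluating each $f_m$ where $|f_m|$ is largest. The tables so obtained form an algebra $\mathcal A$.

The sequence $(x_m)$ defines tables $x_t\in\mathcal A$. By (1), $P_{x,n}$ is the table defined by $(P_{x_m,n})$. Let $\mathcal B$ be spanned by the constants and all products of slices of the $P_{x,n}$, $n\ge1$. This is an algebra, because a slice of a product is a scalar multiple of a product of slices.

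Apply Lemma 3.2. The slices of the $P_{x,n}$ span $\mathcal B_d$ modulo $\mathcal B'_d$, so we may choose $H$ among them. Each $x_t$ is then the value of a form in $H\cup I$. Only finitely many members of $H$ and $I$ occur in these forms. Declare the former visible and the latter hidden. This gives a single scheme $\sigma$, contexts $a_m$, and moderate sequences $c_m$ and $g_m$, such that
$$\|x_m-\Phi_{c_m}(P_{x_m}[a_m],g_m)\|_\infty\ \text{ is negligible.} \tag{3}$$

Let $c$ be the vector over $K$ defined by $(c_m)$. The form $P_{\Phi_c,n}$ evaluates to $P_{x,n}$. This table lies in $\mathcal B_n$, so it is also the value of a form in $H$ alone. By the independence in Lemma 3.2, the two forms are equal. Thus $c$ satisfies, in $K$, every defining equation of $Z_\sigma$.

Let $F$ be the sum of the squares of finitely many of these polynomials that define $Z_\sigma$. Then $F(c_m)$ is negligible. By Theorem 2.2, so is $\operatorname{dist}(c_m,Z_\sigma)$. Replace each $c_m$ by a nearest point of $Z_\sigma$. The sequence stays moderate and (3) still holds.

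The conclusion of the lemma therefore holds for almost all $m$ with one fixed constant $C$, and hence with any larger constant. Choosing such an $m\ge C$ gives a contradiction. □

## 4 K-Narrow Context Free Grammars Are Polynomially Learnable

**Theorem 4.1** *For each fixed $k$, the k-narrow probabilistic context free grammars are polynomially learnable from positive examples. The running time is polynomial in $N$, $\ell$, $1/\epsilon$ and $\log(1/\delta)$.*

The learner has four steps. It estimates the probabilities of short sentences, enumerates the possible normal forms, turns each into a predictor with the hidden tables set to zero, and selects one predictor. Two lemmas control the errors.

**Lemma 4.1** *Let $x$ be a probabilistic grammar on $\mathcal T$, and let $y$ be real tables with $\|x-y\|_1\le\theta\le1/(2L)$. Then $\|P_x-P_y\|_{\le L}\le4L\theta$.*

**Proof:** Put $z=x+|y-x|$. For any derivation $\tau$, expanding the product that defines its weight gives $|y(\tau)-x(\tau)|\le z(\tau)-x(\tau)$.

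Consider the leftmost derivations that have run for $j$ steps or have finished earlier. Let $X_j$ and $Y_j$ be their total weights under $x$ and $z$. For any nonterminal, the rule weights sum to some $s\le1$ under $x$, and to at most $s+\theta$ under $z$. Hence
$$Y_j\le(1+\theta)^j,\qquad Y_{j+1}-X_{j+1}\le Y_j-X_j+\theta Y_j .$$
Every derivation with at most $L$ words finishes within $2L$ steps. The required sum is therefore at most $Y_{2L}-X_{2L}\le(1+\theta)^{2L}-1\le4L\theta$. □

The next lemma removes negative weights by clipping, as is done for automata in [8].

**Lemma 4.2** *From rational tables $y$ on $\mathcal T$ and a length $L$ one obtains a predictor $Q_y$, computable in time polynomial in $L$ and the size of $y$, with the following property. If $P$ is a distribution with $P(|w|>L)\le\rho\le1/2$, then*
$$\|Q_y-P\|_1\le2\rho+4L\,\|P_y-P\|_{\le L}.$$

**Proof:** Pad each sentence of length at most $L$ to length $L$ with a stop symbol. For a prefix $u$, let $p(u)$ and $q(u)$ be the sums of $P$ and $P_y$ over the padded sentences extending $u$. The predictor chooses the next symbol $v$ with probability proportional to $\max(q(uv),0)$, and stops if all these numbers are zero.

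To compute $q(u)$, run the inside algorithm for each sentence length, summing over all words at the unspecified positions. Since the templates are reduced, every child covers fewer words than its parent, and the recurrence is acyclic. Each derivation has fewer than $2L$ rule applications, so exact arithmetic needs only polynomially many bits.

Let $P'$ be $P$ conditioned on $|w|\le L$. Then $\|P'-P\|_1\le2\rho$, and a prefix $u$ has probability at most $2p(u)$ under $P'$. If $p(u)>0$, the next-symbol distributions of $P'$ and $Q_y$ differ in $\ell_1$ by at most
$$\frac{2}{p(u)}\sum_v|p(uv)-q(uv)| .$$
Replace the transitions of $P'$ by those of $Q_y$ one position at a time, from last to first. This gives
$$\|P'-Q_y\|_1\le4\sum_{|u|<L}\sum_v|p(uv)-q(uv)|\le4L\|P_y-P\|_{\le L}.\qquad\square$$

**Proof of Theorem 4.1:** By Lemma 3.1 the target distribution is $P=P_x$ for a probabilistic grammar $x$ on $\mathcal T$. There are at most $R=|\mathcal T|N^k$ possible rules. Put
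$$L=\lceil100\ell/\epsilon\rceil,\qquad\theta=\frac{\epsilon}{400L^2},\qquad\eta=\frac1{\lceil3R/\theta\rceil}.$$
By Markov's inequality, $P(|w|>L)\le\epsilon/100$.

Take $C$ from Lemma 3.3. For schemes of size at most $C$, each entry of $\Phi_c(h,g)$ is a sum of boundedly many products of at most $k+1$ entries of $c$, $h$ and $g$. So there is an integer $C_1$, depending only on $k$, such that $\gamma=\eta^{C_1}$ has the following property.

> (∗) As long as all entries of $c,h,g$ have absolute value at most $\eta^{-C}$, changing the entries of $c$ and $h$ by at most $\gamma$ changes each entry of $\Phi_c(h,g)$ by at most $\eta$.

**Step 1.** Estimate $P(w)$ by its empirical frequency $\hat P(w)$, for all $|w|\le C$. By Hoeffding's inequality, $O(\gamma^{-2}\log(N/\delta))$ examples make all errors at most $\gamma$ with probability at least $1-\delta/2$. Assume that this happens.

**Step 2.** For each scheme $\sigma$ of size at most $C$, divide the cube $\|c\|_\infty\le\eta^{-C}$ into closed cells of side $\gamma$. In each cell that meets $Z_\sigma$, compute a rational point $\tilde c$ within $2^{-b}$ of some point $c'$ of $Z_\sigma$ in that cell. The precision $b=O(L\log(1/\eta))$ is fixed below.

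To do this, note that by quantifier elimination the statement "this box meets $Z_\sigma$" is a fixed Boolean combination of integer polynomial inequalities in the endpoints of the box. We halve each side $b$ times, always keeping a half that meets $Z_\sigma$.

**Step 3.** For each such $\sigma$ and $\tilde c$, and each choice of contexts $a$, form $y=\Phi_{\tilde c}(\hat P[a],0)$ and the predictor $Q_y$.

**Step 4.** Select among these predictors by Theorem 2.1, with accuracy $\epsilon/2$ and failure probability $\delta/2$.

**Time Analysis**

The number of schemes and the dimension of $c$ depend only on $k$. There are at most $N^{C^2}$ choices of contexts and $\eta^{-O(1)}$ cells. Since $1/\eta$ is polynomial in $N$, $\ell$ and $1/\epsilon$, every step takes polynomial time.

**Performance Guarantee**

Let $\sigma,a,c,g$ be given by Lemma 3.3 for $x$ and $\eta$. Consider the candidate $y$ obtained from $\sigma$, $a$ and a cell containing $c$. With $c'$ as in Step 2 and $\hat h=\hat P[a]$, put
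$$x'=\Phi_{c'}(\hat h,g),\qquad y'=\Phi_{c'}(\hat h,0).$$
By (∗), $\|x-x'\|_\infty\le2\eta$, and so $\|x-x'\|_1\le\theta$. Lemma 4.1 bounds $\|P_{x'}-P\|_{\le L}$ by $4L\theta$.

Now $c'$ lies exactly in $Z_\sigma$, and (2) holds for all tables, including the inexact estimate $\hat h$. Therefore $P_{y'}=P_{x'}$, however far $y'$ may be from a probabilistic grammar. Thus
$$\|P_{y'}-P\|_{\le L}\le4L\theta. \tag{4}$$

It remains to pass from $y'$ to $y$. Their entries are bounded by some $M=\eta^{-O(1)}$, and differ by $O(2^{-b})$. There are at most $(R+1)^{2L}$ derivations with at most $L$ words. Hence
$$\|P_y-P_{y'}\|_{\le L}\le(R+1)^{2L}\cdot2L\,M^{2L}\cdot O(2^{-b}),$$
which is at most $L\theta$ for a suitable $b=O(L\log(1/\eta))$. Only the numerical error suffers this exponential amplification, and reducing it requires no examples.

Lemma 4.2 now gives $\|Q_y-P\|_1\le\epsilon/50+20L^2\theta<\epsilon/10$. The selected predictor has error at most $3\epsilon/10+\epsilon/2<\epsilon$.

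Q.E.D.

When rules contain at most one word, as in the Chomsky and Greibach normal forms, suitable hidden tables can be computed.

**Theorem 4.2** *For each fixed $k$, the k-narrow probabilistic context free grammars with at most one word per rule are properly learnable from positive examples, in time polynomial in $N$, $\ell$, $1/\epsilon$ and $\log(1/\delta)$.*

**Proof:** Restrict $\mathcal T$ to templates with at most one blank. Then $\Phi_{\tilde c}(\hat h,g')$ is an affine function of $g'$. In Step 3, use linear programming to look for tables $g'$ and a probabilistic grammar $z$ with
$$\|g'\|_\infty\le\eta^{-C},\qquad\|z-\Phi_{\tilde c}(\hat h,g')\|_\infty\le2\eta .$$
Keep $z$ if $P_z$ gives mass at least $1-\epsilon/20$ to the sentences of length at most $L$. For a retained grammar, $Q_z$ is $P_z$ conditioned on these sentences, so $\|Q_z-P_z\|_1\le\epsilon/10$. Select among the $Q_z$ as in Step 4, and output the corresponding $z$.

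For the scheme, contexts and cell considered above, the program is feasible, with $g'=g$ and $z=x$. By (∗), any solution has $\|z-\Phi_{c'}(\hat h,g')\|_\infty\le3\eta$. Lemma 4.1 applied to $z$, together with (2) and (4), gives $\|P_z-P\|_{\le L}\le8L\theta$. So this $z$ is retained, and Lemma 4.2 gives $\|Q_z-P\|_1\le\epsilon/10$. The output has error at most $3\epsilon/10+\epsilon/2+\epsilon/10<\epsilon$. □

## 5 Extension to Mildly Context Sensitive Grammars

In a linear context free rewriting system (LCFRS) [26], each nonterminal derives tuples of strings. The length of its tuples is its *fan-out*, and the start symbol has fan-out 1. A rule builds a tuple by concatenating words and components of its children's tuples, using each such component exactly once.

We call an LCFRS k-narrow if it has at most $k$ nonterminals, each of fan-out at most $k$, and each rule has at most $k$ words and children in total. We call it *ordered* if in every rule the components of each child appear in their original order.

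**Example 5.1** *The templates*
$$S(X_1X_2)\to A(X_1,X_2),\qquad A(\square X_1,\square X_2)\to A(X_1,X_2),\qquad A(\square,\square)$$
*describe cross-serial dependencies, with an arbitrary joint distribution on each noun and its verb.*

A nonterminal of rank $j$ in Abe's ranked node rewriting grammars corresponds to one of fan-out $j+1$. Such grammars, with boundedly many nonterminals and rules of bounded size, are therefore covered. So are tree adjoining grammars under the same bounds, when substitution and adjunction probabilities depend only on the label of the site.

**Theorem 5.1** *For each fixed $k$, the k-narrow probabilistic LCFRS are polynomially learnable from positive examples, in time polynomial in $N$, $\ell$, $1/\epsilon$ and $\log(1/\delta)$. The ordered ones with at most one word per rule are properly learnable.*

**Proof:** Index each nonterminal by the order in which its components will appear in the sentence. This order and a rule determine the orders for the children. We thus obtain an ordered grammar with the same derivation probabilities and at most $k\cdot k!$ nonterminals. So it suffices to treat ordered grammars.

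Sections 3 and 4 use four properties of the formalism.

1. *There are finitely many templates.* This follows from the bounds in the definition.

2. *There is a reduced form.* In Lemma 3.1, call a yield empty when all its components are empty. Deleting such a child erases its variables. Contracting a wordless unary node composes two concatenation patterns. Both operations preserve orderedness, and neither increases the number of words or children of a rule.

3. *Formula (1) holds.* A tree of templates determines the sentence position of every blank. In an ordered grammar, the blanks of each template appear in the sentence in their written order.

4. *Prefix sums are computable.* The inside algorithm now has one item for each nonterminal and tuple of at most $k$ possibly empty spans. Each template splits an item in $L^{O(k^2)}$ ways. Every child still covers fewer words than its parent.

With "leftmost" read as preorder in the derivation tree, all the remaining arguments apply unchanged. □

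## 6 Some Negative Results

Abe's normal form shows that a k-local grammar is an arbitrarily wide union of small grammars. One might hope to combine the two theorems, by allowing wide unions of narrow grammars. Under a standard assumption this is impossible.

The *noisy parity assumption* [5] concerns a constant $0<\nu<1/2$ and a random secret $s\in\{0,1\}^n$. An example is a pair $(a,y)$, where $a$ is uniform in $\{0,1\}^n$ and $y$ is $a\cdot s \bmod 2$, flipped with probability $\nu$. The assumption is that for some such $\nu$, no randomized polynomial time algorithm distinguishes these examples from uniform pairs.

**Theorem 6.1** *Under the noisy parity assumption, the right linear probabilistic grammars with at most one word per rule, in which every derivation uses at most three nonterminals, are not polynomially learnable from positive examples.*

**Proof:** We mix parity automata, in the spirit of [19], so that their short sentences reveal nothing. Let $J=n^2+1$, and for $j\in[J]$ put
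$$p_j=\frac{j^2}{2J^2},\qquad\alpha_j=\prod_{i\in[J],\,i\ne j}\frac{i^2}{i^2-j^2}.$$
Weights of this kind appear in [24]. Lagrange interpolation gives $\sum_j\alpha_jF(p_j)=F(0)$ for every polynomial $F$ of degree less than $J$. Also
$$|\alpha_j|=\frac{2(J!)^2}{(J-j)!\,(J+j)!}\le2,$$
so $\Gamma=\sum_j|\alpha_j|\le2J$. Let $b_j=0$ if $\alpha_j>0$, and $b_j=1$ otherwise.

The vocabulary consists of the pairs $(i,\beta)\in[n]\times\{0,1\}$ and two final words 0 and 1. For $j\in[J]$ and $b\in\{0,1\}$ the rules are as follows.

| Rule | Weight |
|---|---|
| $S\to A_{j,b_j}$ | $\lvert\alpha_j\rvert/\Gamma$ |
| $A_{j,b}\to(i,\beta)\,A_{j,\,b\oplus\beta s_i}$ | $(1-p_j)/(2n)$ |
| $A_{j,b}\to b$ | $p_j(1-\nu)$ |
| $A_{j,b}\to1-b$ | $p_j\nu$ |

The grammar has polynomial size and expected sentence length at most $2J^2$. For $u=(i_1,\beta_1)\cdots(i_m,\beta_m)$, put $\chi(u)=\bigoplus_r\beta_rs_{i_r}$. Then for $e\in\{0,1\}$,
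$$P(ue)=\frac{(2n)^{-m}}{2\Gamma}\sum_j\Big(|\alpha_j|+(1-2\nu)(-1)^{e+\chi(u)}\alpha_j\Big)\,p_j(1-p_j)^m .$$
Taking $F(p)=p(1-p)^m$ shows that for $m<n^2$ the final word is uniform and independent of $u$. Taking $F=1$ shows that, over all lengths,
$$\Pr[e=\chi(u)]=\frac12+\frac{1-2\nu}{2\Gamma}.$$

We can simulate $P$ from noisy parity examples. Draw $j$ and $m$ as the grammar does. If $m<n^2$, output a uniform $u$ and a uniform $e$. Otherwise draw $i_1,\dots,i_m$ uniformly. Except with probability at most $n\exp(-n)$, every index occurs; if one does not, complete the sentence uniformly. Take an example $(a,y)$, choose the $\beta_r$ uniformly subject to
$$\bigoplus_{r:\,i_r=i}\beta_r=a_i\quad\text{for all }i,$$
and put $e=y\oplus b_j$. The $\beta_r$ are uniform and $\chi(u)=a\cdot s$, so the simulation has exponentially small error. If the pairs $(a,y)$ are uniform instead, then $e$ is uniform and independent of $u$.

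Run the supposed learner with $\epsilon=(1-2\nu)/(8J)$ and $\delta=1/10$, enforcing its time bound and that of its output $Q$. On fresh sentences, guess the $e$ that maximizes $Q(ue)$. This guess is less accurate than the best guess by at most $\|Q-P\|_1$. When the learner succeeds on noisy parities, its accuracy is thus at least $1/2+\epsilon$. On uniform pairs it is $1/2$. Polynomially many trials distinguish the two cases. □

Our second result concerns the exponent in Theorem 4.1, which the proof of Lemma 3.3 does not compute. A *statistical query* learner [18] sees $P$ only through estimates of expectations of functions into $[-1,1]$, each correct within a tolerance $\tau$. Steps 1 and 4 use the examples only in this way.

**Theorem 6.2** *Suppose that the $(4k+1)$-narrow context free grammars have a statistical query learner whose number of queries and inverse tolerance are $O(N^e)$, for each fixed $\ell,\epsilon,\delta$. Then any two k-narrow context free targets with different distributions differ on a sentence of length at most $6e$.*

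**Proof:** We hide the difference behind a planted parity, as in lower bounds for planted constraints [12]. Let $G_1,G_2$ be the targets, in reduced form over $V$. Put $\Delta=(P_{G_1}-P_{G_2})/2$. Let $w_0$ be a shortest sentence with $\Delta(w_0)\ne0$, and suppose that its length $D$ exceeds $6e$.

For $s\in\{\pm1\}^n$ we build a grammar over $V\times[n]\times\{\pm1\}$. Each nonterminal of $G_1$ or $G_2$ receives a sign. A new start symbol chooses, with equal probability, the start symbol of $G_1$ with sign $+$ or that of $G_2$ with sign $-$. A signed nonterminal chooses a rule with its original probability. It gives the symbols on the right side uniform signs, subject to their product being its own sign. A word $v$ with sign $\xi$ becomes $(v,i,\xi s_i)$, with $i$ uniform.

This grammar is $(4k+1)$-narrow, and its expected length does not depend on $n$ or $s$. Given the underlying derivation, the signs of the words are uniform subject to their product. So on sentences of length $m$ its distribution is
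$$P_s(w,\mathbf i,\boldsymbol\beta)=P_0(w,\mathbf i,\boldsymbol\beta)+(2n)^{-m}\Delta(w)\chi_s,\qquad\chi_s=\prod_r\beta_rs_{i_r},$$
where $P_0=(2n)^{-m}(P_{G_1}(w)+P_{G_2}(w))/2$.

For a query $\phi$,
$$E_{P_s}\phi-E_{P_0}\phi=\sum_w\Delta(w)\psi_w(s),\qquad\psi_w(s)=E_{\mathbf i,\boldsymbol\beta}\big[\phi(w,\mathbf i,\boldsymbol\beta)\chi_s\big].$$
Let $r_T$ be the probability that $T$ is the set of indices occurring an odd number of times in $\mathbf i$. The Fourier coefficient of $\psi_w$ at $T$ has absolute value at most $r_T$. By Parseval's identity, $E_s\psi_w^2\le\max_Tr_T$.

For $|w|\ge D$, condition on all but $D$ of the indices. The remaining ones must have a prescribed odd set, of size at most $D$. Each of their values outside that set is repeated, so there are at most $D/2$ such values. Hence $r_T=O(n^{-D/2})$, uniformly in $w$ and $T$.

Since $\sum_w|\Delta(w)|\le1$, the inequalities of Minkowski and Markov show that the two expectations differ by more than $\tau$ for only an $O(n^{-D/2}\tau^{-2})$ fraction of the $s$.

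Run the learner with $\epsilon=|\Delta(w_0)|/5$ and $\delta=1/4$, and answer its queries according to $P_0$. For each setting of its coins, all answers are valid except for an $O(n^{3e-D/2})=o(1)$ fraction of the $s$. By averaging, some single output is within $\epsilon$ of $P_s$ for at least half of all $s$.

For large $n$, this half contains $s,s'$ with $|s\cdot s'|\le n/2$. But then
$$\|P_s-P_{s'}\|_1\ge|\Delta(w_0)|\big(1-(s\cdot s'/n)^D\big)\ge|\Delta(w_0)|/2>2\epsilon,$$
a contradiction. □

**Corollary 6.1** *If k-narrow context free grammars have statistical query learners whose exponent of $N$ is bounded by a computable function of $k$, then it is decidable whether two reduced context free targets with rational weights define the same distribution.*

One simply compares the finitely many sentences up to the computed length. We know of no algorithm for this equivalence problem, which is closely tied to the long-standing multiplicity equivalence problem for context free grammars [13].

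## 7 Conclusions

Once the number of nonterminals, the length of rules and the fan-out are fixed, a lexicon of any size can be learned in polynomial time from random sentences, in the sense of approximating the sentence distribution. The learner needs no negative examples, parse trees or membership queries. The grammar may be ambiguous or unidentifiable, and words within a rule may be correlated in any way.

The results also qualify the contrast drawn in [1], where wide unions of small grammars were the tractable case. With an open lexicon and stochastic positive data, narrow grammars with arbitrarily many rules are tractable. Wide unions of two-state grammars are already as hard as noisy parity.

Two questions remain open: whether proper learning is possible when a rule contains several words, and whether the exponent has a computable bound.
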